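\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\dist}{dist}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\dout}{d^{\mathrm{out}}}

\begin{document}
\title{Solving specified-time distributed optimization on networks of every size via one continuous time-invariant algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed optimization algorithms with a topology-independent settling time have relied on gains that diverge at the deadline, or on infinitely many samplings before it. We show that neither is needed. To minimize a sum of strongly convex costs under an equality constraint and local limits, we construct one bounded, H\"older continuous, time-invariant algorithm with at most eight states per agent. It reaches the exact optimum by a specified time on every strongly connected digraph with one distinguished agent, from every admissible initial state. It needs neither synchronized clocks nor a bound on the network size. When started from rest at a feasible allocation, it keeps the equality constraint at all times. We also determine the regularity that such a result requires. If the right-hand side must have modulus of continuity $\omega$, then the least topology-independent settling time is, up to constant factors, $\int_0^1 ds/\omega(s)$. Thus a network of any size can settle about as fast as the scalar equation $\dot e=-\omega(e)$, and no faster. On networks of diameter $\Delta$, the optimal worst-case time to a fixed accuracy is of order $\int_{2^{-\Delta}}^1 ds/\omega(s)$.
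\end{abstract}

\section{Introduction}

In economic dispatch and related tasks, a multi-agent network (MAN) has to share a fixed amount of a resource at least cost, often by a deadline \cite{survey}. The designer would like to choose this deadline without knowing the network on which the algorithm will run.

Existing algorithms fall into two groups. Finite-time and fixed-time algorithms \cite{lin,chenli,ning} are time-invariant and rest on non-Lipschitz feedback \cite{bhat,polyakov}. Their settling-time bounds involve the number of agents or a Laplacian eigenvalue, so the gains must be retuned as the network grows. Prescribed-time algorithms \cite{song,wang,zgs} remove this dependence by a gain that tends to infinity at the deadline. They need a common time origin, and such gains have inherent robustness limitations \cite{aldana}. Zhou, Lv, Wen and Wen \cite{zhou}, building on \cite{zhao}, obtained a topology-independent settling time for resource allocation over digraphs, with the equality constraint satisfied throughout. Their sampling intervals shrink to zero, so the effective gain again diverges. Their step size depends on global quantities, and each agent stores one estimate for every agent.

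This raises the question of whether a singularity is the unavoidable price of topology independence. One might expect so, since a bounded, continuous local law should need more time to carry information across a larger network. For plain consensus, the signed gradient flow of Cort\'es \cite{cortes} has a graph-independent settling time, but it is discontinuous and does not compute sums. For a single system, the Osgood integral $\int ds/\omega(s)$ bounds the time of exact arrival at an equilibrium \cite{abdelaal}. Osgood's condition also rules out premature consensus \cite{kuang}. These results do not say how the settling time of a continuous law must grow with the network.

We answer this question, and our contributions are threefold. Firstly, we give a bounded, continuous, time-invariant algorithm that settles exactly, within one specified time, on all strongly connected digraphs. To our knowledge, no such algorithm was known even for average consensus. Secondly, the algorithm recovers from arbitrary admissible values of all its states. From rest, it moves the allocation along a straight line to the optimum. It thereby has the all-time feasibility sought in \cite{zhou,wu,doost} and respects local limits, a type of constraint that \cite{zhou} left to future work. Thirdly, we prove that its settling time is optimal up to a constant factor for every modulus of continuity, and we find the optimal dependence on the diameter when no uniform time exists. The construction settles what is possible in principle. Its noise margin is positive on each network but very small; see Remark~\ref{rem.limits}.

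Section~\ref{sec2} states the problem. Section~\ref{sec3} presents the algorithm, and Section~\ref{sec4} proves its optimality. Section~\ref{sec5} works out an example, and Section~\ref{sec6} concludes.

\textbf{Notation}. The symbol $|\cdot|$ denotes the maximum norm, $(v)_+=\max\{v,0\}$, and $\sat$ clips each entry to $[-1,1]$. Differential inequalities for locally Lipschitz functions are understood almost everywhere. The derivative of a finite maximum is computed at an index attaining it.

\section{Preliminaries and problem formulation}\label{sec2}
\subsection{Preliminaries}
Let $\mathcal G$ be a strongly connected simple digraph on the agents $1,\dots,n$, with $n\ge2$. Agent $i$ hears its in-neighbors $N_i$, and its degrees are $\din_i$ and $\dout_i$. We write $\bar v_i=\sum_{j\in N_i}v_j/\din_i$. Agent $1$ is distinguished, and the others are called followers.

Let $q_i$ be the expected time for a walk from $i$, stepping to a uniformly chosen in-neighbor, to reach agent $1$. Then $q_1=0$, and $q_i=1+\bar q_i$ for $i\ne1$. Put $Q=\max_iq_i$. If $e_1=0$ and $V=\max_{j\ne1}e_j/q_j$ is attained at $i$, then
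\begin{equation}\label{eq.max}
\bar e_i-e_i\le -V.
\end{equation}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$ and is constant on $[1,\infty)$. Define
\[
g(s)=\frac{\omega(s)}s,\quad \Omega(a)=\int_0^a\frac{ds}{\omega(s)},\quad \sig(v)=g(|v|)v,
\]
with $\sig(0)=0$. Then $g$ is nonincreasing, $\omega'\le g$, and $\omega(cs)\le c\,\omega(s)$ for $c\ge1$. Moreover, $\Omega\ge1/g$.

\begin{lemma}\label{lem.mod}
Let $m\ge0$ be a $1$-Lipschitz function on a convex set. Suppose that a map $H$ on this set satisfies $|H|\le K\omega(m)$ and has local Lipschitz constant at most $Kg(m)$ wherever $m>0$. Then $|H(s)-H(s')|\le4K\omega(|s-s'|)$.
\end{lemma}
\begin{proof}
Let $e=|s-s'|$. If $m\le2e$ at both points, the difference is at most $2K\omega(2e)$. Otherwise $m\ge e$ along the segment joining them, and the difference is at most $Kg(e)e$.
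\end{proof}

\begin{lemma}\label{lem.past}
Let $V$ be locally Lipschitz on $(-\infty,\sigma_0]$. Each of the following conditions implies $V\le0$.

(a) $V$ is bounded, and $V'\le-k(\sigma)\beta(V)$ wherever $V>0$. Here $k\ge0$, $\int_{-\infty}^{\sigma_0}k=\infty$, and $\beta$ is positive and nondecreasing on $(0,\infty)$.

(b) $V\le K(1+|\sigma|)$, and $V'\le-kV$ wherever $V>0$, for a constant $k>0$.
\end{lemma}
\begin{proof}
If $V(\sigma_1)=v>0$, then $V\ge v$ at all earlier times. For $\sigma<\sigma_1$, we get $V(\sigma)\ge v+\beta(v)\int_\sigma^{\sigma_1}k$ in case (a), and $V(\sigma)\ge ve^{k(\sigma_1-\sigma)}$ in case (b). Both contradict the assumed bound.
\end{proof}

\subsection{Problem formulation}
The data of agent $i$ are a cost $f_i$, a closed interval $X_i$ and a demand $C_i$. Let $\bm x^*$ solve
\begin{equation}\label{eq.prob}
\min_{x_i\in X_i}\ \sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=C:=\sum_{i=1}^nC_i .
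\end{equation}
The choice $C_i=x_i(0)$ gives the equality constraint of \cite{zhou}.

\begin{assumption}\label{ass}
Problem \eqref{eq.prob} is feasible, $X_i\subseteq[0,1]$, and $C_i\in[0,1]$. On $X_i$, the cost $f_i$ is differentiable and $l_0$-strongly convex, with $|f_i'|\le1$. The constant $l_0\in(0,1]$ is fixed.
\end{assumption}

The unit bounds fix the scales of one agent's output and marginal cost. They do not involve $n$. Define the supply at price $\lambda$ and the resulting mismatch by
\[
p_i(\lambda)=\arg\min_{x\in X_i}\{f_i(x)-\lambda x\},\quad r_i=C_i-p_i,\quad r=\sum_ir_i .
\]
Each $r_i$ is nonincreasing and $1/l_0$-Lipschitz, with $|r_i|\le1$. Since $r(-1)\ge0\ge r(1)$, the zero set $\Lambda$ of $r$ in $[-1,1]$ is a nonempty interval. For every $\lambda^*\in\Lambda$, one has $x_i^*=p_i(\lambda^*)$.

An \emph{algorithm} is a system
\[
\dot s_i=F_i\big(s_i,(s_j)_{j\in N_i}\big),\qquad i=1,\dots,n,
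\]
where $x_i$ is one entry of the vector $s_i$, and $F_i$ uses no other agent's data. It is \emph{$\omega$-regular} if
\[
|F_i(s)-F_i(s')|\le\omega(|s-s'|)
\]
for all $i$ and all arguments $s,s'$. Such a right-hand side is bounded and continuous, so solutions exist for all $t\ge0$. They need not be unique, and all guarantees below refer to every solution.

\begin{problem}\label{problem}
Given a modulus $\omega$, determine the infimum $T^*(\omega)$ of the times $T_c$ for which an $\omega$-regular algorithm achieves $\bm x(t)=\bm x^*$ for all $t\ge T_c$, on every strongly connected digraph and for all data satisfying Assumption~\ref{ass}.
\end{problem}

\section{Topology-independent specified-time optimization for directed MANs}\label{sec3}

Assume in this section that $\Omega(1)<\infty$. For the construction, multiply $\omega$ by a constant so that $\Omega(1)=1/2$. Then $\omega(s)\ge2s$ on $[0,1]$, and $g(0+)=\infty$. The function $\rho=\sqrt{2\Omega}$ is an increasing bijection of $[0,1]$, and
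\begin{equation}\label{eq.rho}
\frac{d\rho}{da}=\frac1{\rho(a)\omega(a)}\le\frac{\rho(a)}{2a}.
\end{equation}
The algorithm has three parts. Below, a bounded expression that is undefined at a point is multiplied by a factor vanishing there, and the product is taken to be zero.

\emph{1) Pulse.} Each follower has a state $w_i=(a_i,b_i)$ in the triangle $\{0\le b\le a\le1\}$, governed by
\begin{equation}\label{eq.w}
\dot w_i=\sig(\bar w_i-w_i)+\Gamma(w_i,\bar w_i),
\end{equation}
where, with $m=\max\{a,\bar a\}$,
\begin{align*}
\Gamma(w,\bar w)&=\rho(m)g(m)u(w)\,w-(0,b),\\
u(w)&=\min\{1,\ 2-2a,\ 20b/a-1\}\in[-1,1].
\end{align*}
The equation $\dot W=\Gamma(W,W)$ has a solution $W=(A,Ae^{-t})$ that leaves the origin at $t=0$. By \eqref{eq.rho}, it is given by
\[
\tfrac{d}{dt}\rho(A)=\min\{1,\ 2-2A,\ 20e^{-t}-1\},\qquad A(0)=0 .
\]
The amplitude $A$ is nondecreasing until $t=\ln20>2$, and $A\ge1/2$ on $[1,2]$. After $\ln 20$ it decreases. The derivative above is at most $-1/2$ for $t\ge4$, so $A$ returns to zero by $t=6$. Keep $W=0$ from its return until $t=13$, and extend $W$ with period $13$. It remains a solution.

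Agent $1$ generates this pulse autonomously. Write $W=\hat W(\vartheta)$ with $\vartheta=t+\int_0^t|\dot W|$, so that $\hat W$ is periodic and $1$-Lipschitz. Agent $1$ has a phase $\vartheta$, taken modulo the period, and runs
\begin{equation}\label{eq.phase}
\dot\vartheta=1+|\Gamma(w_1,w_1)|,\qquad w_1=\hat W(\vartheta).
\end{equation}
This scalar equation has a positive right-hand side. Hence, for any initial phase, $w_1$ is a time shift of $W$.

\emph{2) Price computation.} Each agent has a state $y_i\in[-1,1]^4$ and broadcasts $(w_i,y_i)$. Agent $i$ decodes its own and its neighbors' values as
\[
z_j=(h_j,c_j,\xi_j,\lambda_j)=\sat(y_j/a_i),\qquad j\in N_i\cup\{i\}.
\]
It runs
\begin{equation}\label{eq.y}
\dot y_i=\omega(a_i)\big[\rho(a_i)u(w_i)z_i+\Phi_i\big]+2\sig(a_iz_i-y_i),
\end{equation}
where $\sig$ acts on each entry separately. To define $\Phi_i$, put
\[
\kappa=\frac1{3-\ln a_i},\quad \nu=\frac1{\sqrt{\ln(1/\kappa)}},\quad \eta=\kappa\rho(a_i)u(w_i).
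\]
Note that $\kappa\le\nu^2<1$. For a follower, the entries of $\Phi_i$ are
\begin{equation}\label{eq.Phi}
\begin{aligned}
\Phi_i^h&=\max_{j\in N_i}h_j/(2\dout_i)-h_i,\\
\Phi_i^c&=\min\Big\{h_i,\ \nu^2+\min_{j\in N_i}c_j\Big\}-c_i,\\
\Phi_i^\xi&=\big(\sat(\Xi_i)-\xi_i\big)/\din_i,\\
\Phi_i^\lambda&=\bar\lambda_i-\lambda_i,
\end{aligned}
\end{equation}
where
\[
\Xi_i=\frac{\sum_{j\in N_i}\xi_j+\kappa r_i(\lambda_i)}{\dout_i}+\din_i\eta\xi_i .
\]
Agent $1$ has no $\xi$-entry and sends zero in its place. It uses the same $\Phi^c$, together with
\begin{equation}\label{eq.Phi1}
\begin{aligned}
\Phi_1^h&=1/(2\dout_1)-h_1,\\
\Phi_1^\lambda&=\chi\Big[\sat\Big(\lambda_1+\sum_{j\in N_1}\xi_j+\kappa r_1(\lambda_1)\Big)-\lambda_1\Big],
\end{aligned}
\end{equation}
where $\chi=(c_1-2\nu)_+/\din_1$.

\emph{3) Allocation.} The states $R_i\in[0,1]$ and $x_i\in X_i$ obey
\begin{equation}\label{eq.x}
\begin{aligned}
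\dot R_i&=(1-4a_i)_+\,\omega(1-R_i)-(4a_i-1)_+\,\omega(R_i),\\
\dot x_i&=(4a_i-1)_+\,\omega(R_i)\sat\Big(\frac{p_i(\lambda_i)-x_i}{R_i}\Big).
\end{aligned}
\end{equation}

A state is \emph{admissible} if all variables lie in the ranges above. At other states, we evaluate the right-hand side at the Euclidean projection $\Pi s$ onto these ranges, and add $(\Pi s_i-s_i)/\max\{1,\|\Pi s_i-s_i\|_2\}$. The network is \emph{at rest} if $w_i=0$, $y_i=0$ and $R_i=1$ for all $i$.

\begin{remark}
The algorithm of \cite{zhou} places infinitely many iterations just before the deadline. Here, an infinite amount of computing time lies just after the start of each pulse, where all signals are small and continuity permits arbitrarily fast relative motion. The decoded variables therefore have an infinite past, during which the price has already converged. The flows $\xi_i$ carry the mismatches to agent $1$. The variables $h_i$ and $c_i$ freeze the price before these flows overflow. Rescaling a non-Lipschitz singularity to an infinite time interval is a known analytical device \cite{drivas}, and the silence between pulses acts like a distributed reset \cite{arora}.
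\end{remark}

\begin{lemma}\label{lem.reg}
The algorithm \eqref{eq.w}--\eqref{eq.x} is $K_0\omega$-regular, where $K_0$ depends only on $l_0$. Every solution that starts admissible remains admissible.
\end{lemma}
\begin{proof}
In this proof, $K$ depends only on $l_0$. The functions $\rho,u,\kappa,\nu,\eta$ and $\sat(y/a)$ are bounded and have local Lipschitz constants at most $K/a$. The same holds for $\Phi_i$, because each expression containing a sum over $N_i$ is divided by $\din_i$. Lemma~\ref{lem.mod} with $m=a_i$ therefore applies to the first term of \eqref{eq.y}. It also applies to $\sig(v)$ with $m=|v|$, and to $\omega(R)\sat(e/R)$ with $m=R$.

The map $w\mapsto u(w)w$ is Lipschitz. By \eqref{eq.rho}, the first term of $\Gamma$ has size at most $\rho(m)\omega(m)$ and local Lipschitz constant at most $K\rho(m)g(m)$, so Lemma~\ref{lem.mod} applies again. The remaining operations are sums, products and compositions with bounded Lipschitz maps. Here we use that $a_iz_i$ is $y_i$ clipped to $[-a_i,a_i]$, and that \eqref{eq.x} involves $\lambda_i$ only when $a_i>1/4$. This proves regularity.

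On the boundary of the admissible set, the field never points outward. In \eqref{eq.w}, the coupling points toward $\bar w_i$, the growth term is radial with $u\le0$ at $a=1$, and $(0,-b)$ preserves the triangle. Each entry of $\Phi_i$ is a nonnegative multiple of $T-z$, where $z$ is the corresponding entry of $z_i$ and $|T|\le1$. So, when an entry of $y_i$ equals $1$, its derivative is at most $2(1-a_i)\omega(1)-2\omega(1-a_i)\le0$. The value $-1$ is symmetric, and the claim for \eqref{eq.x} is immediate. Consequently, the Euclidean distance $e$ from $s_i$ to its range satisfies
\begin{equation}\label{eq.dist}
\dot e\le-\min\{1,e\},
\end{equation}
which proves invariance.
\end{proof}

In the next three lemmas, the positive constants $K,k$ may depend on the network and its data. None of them enters the settling time.

\begin{lemma}\label{lem.flush}
If $w_1=0$ on $[t_1,t_1+6]$, then $w_i(t_1+6)=0$ for all $i$.
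\end{lemma}
\begin{proof}
Let $e_i=b_i-e^{-(t-t_1)}a_i$ and $V=\max_{i\ne1}e_i/q_i$. Then $e_1=0$ and $V(t_1)\le0$. Suppose that $V>0$ is attained at $i$, and let $m=\max\{a_i,\bar a_i\}$. By \eqref{eq.max}, $0<|\bar w_i-w_i|\le m$. Hence
\begin{align*}
\dot e_i&=g(|\bar w_i-w_i|)(\bar e_i-e_i)+\rho(m)g(m)u(w_i)e_i-e_i\\
&\le g(m)\big(Q\rho(m)-1\big)V\le KV .
\end{align*}
The last step holds because $g$ is bounded on $\{\rho\ge1/Q\}$. Gronwall's inequality gives $V\le0$ throughout.

For $t\ge t_1+4$, every agent with $a_i>0$ thus has $u(w_i)\le20e^{-4}-1<-1/2$. Let $\hat a=\max_ia_i$. At a maximizing agent, the coupling does not increase $a_i$, and $m=\hat a$. By \eqref{eq.rho}, $\frac d{dt}\rho(\hat a)\le-1/2$ while $\hat a>0$. Since $\rho\le1$, the claim follows.
\end{proof}

\begin{lemma}\label{lem.sync}
If $w_i=w_1$ for all $i$ at some time, then this holds at all later times.
\end{lemma}
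\begin{proof}
Repeat the proof of Lemma~\ref{lem.mod} with the bounds on $\Gamma$ from Lemma~\ref{lem.reg}. It shows that a change of size at most $e$ in the arguments changes $\Gamma$ by at most
\[
2\rho(2e)\omega(2e)+Ke\Big(1+\sup_{e\le m\le1}\rho(m)g(m)\Big)+o(\omega(e)).
\]
This is $o(\omega(e))$ as $e\to0$, since $\rho(0)=0$ and $g(0+)=\infty$.

Let $e_i=|w_i-w_1|$ and $V=\max_{i\ne1}e_i/q_i$. At a maximizing agent, $|\bar w_i-w_i|\le2QV$. Using $\dot w_1=\Gamma(w_1,w_1)$, the convexity of the norm and \eqref{eq.max}, we obtain
\[
\dot e_i\le-g(2QV)V+o(\omega(QV))\le-\frac{\omega(V)}{2Q}+o(\omega(V)).
\]
Thus $\dot V<0$ for all small $V>0$, and $V$ cannot leave zero.
\end{proof}

\begin{lemma}\label{lem.price}
Suppose that the network is at rest at $t=0$, when a pulse begins. Then there is $\lambda^*\in\Lambda$ such that $\lambda_i(t)=\lambda^*$ for all $i$ and all $t\in(0,2]$.
\end{lemma}
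\begin{proof}
By Lemma~\ref{lem.sync}, $w_i=W$ for all $i$. All agents therefore use the same $\kappa,\nu,\eta$, and $\dot A=\omega(A)\rho(A)u(W)$. If an entry $y$ of $y_i$ has $|y|>A$, then \eqref{eq.y} gives $\frac d{dt}(|y|-A)\le0$. Hence $|y_i|\le A$ and $y_i=Az_i$.

Introduce the time $\sigma=-\int_t^2g(A)\,dt$, and denote $d/d\sigma$ by a prime. Then
\[
z_i'=\Phi_i,\qquad \kappa'=\eta\kappa,\qquad 0\le\eta\le\kappa .
\]
So $\kappa$ and $\nu$ are nondecreasing, and $(1/\kappa)'\ge-1$. This gives
\begin{equation}\label{eq.kappa}
1/\kappa\le K+|\sigma| .
\end{equation}
Since $\kappa\to0$ as $t\downarrow0$, the variable $\sigma$ ranges over all of $(-\infty,0]$. Also, $\int_{-\infty}^0\kappa\,d\sigma=\infty$.

\emph{Step 1: the weights $h_i$.} We have $h'=T(h)-h$, where $T$ is a $\frac12$-contraction preserving $[0,1]^n$. Let $h^*$ be its fixed point. Lemma~\ref{lem.past}(b), applied to $|h-h^*|$, gives $h\equiv h^*$. Strong connectivity yields $h_{\min}:=\min_ih_i^*>0$. Moreover,
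\[
2\sum_{i\ne1}\dout_ih_i^*\le\sum_{i\ne1}\sum_{j\in N_i}h_j^*\le\frac12+\sum_{j\ne1}\dout_jh_j^* .
\]
It follows that $\sum_ih_i^*\le1$.

\emph{Step 2: the gate $\chi$.} Let $V=h_{\min}-\min_ic_i$, which is at most $2$. Where $V>0$, we have $V'\le-\min\{V,\nu^2\}\le-\kappa V/2$. Lemma~\ref{lem.past}(a) gives $c_i\ge h_{\min}$ for all $i$. Therefore
\begin{equation}\label{eq.open}
\chi\ge h_{\min}/(2n)\quad\text{whenever }\nu\le h_{\min}/4 .
\end{equation}

Along any directed path $j=i_0,i_1,i_2,\dots$, we claim that $c_{i_\ell}\le h_j^*+\ell\nu^2$. Indeed, $V=c_{i_\ell}-h_j^*-\ell\nu^2$ satisfies $V'\le-V$. This is immediate for $\ell=0$. For $\ell\ge1$, it follows from the claim for $\ell-1$ and $\nu'\ge0$. Lemma~\ref{lem.past}(b) completes the induction.

Now suppose that $\nu>1/n$. Choose $\lfloor1/\nu\rfloor+1\le n$ agents with the shortest paths to agent $1$. Each of these paths has length at most $1/\nu$. By Step 1, one of the chosen agents has $h_j^*<\nu$. Thus $c_1<2\nu$, and
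\begin{equation}\label{eq.closed}
\chi=0\quad\text{whenever }\nu>1/n .
\end{equation}
Let $\sigma_n$ be the last time in $(-\infty,0]$ at which $\nu\le1/n$. Then $\kappa\le e^{-n^2}$ for $\sigma\le\sigma_n$.

\emph{Step 3: no overflow before $\sigma_n$.} Start one random walk at each follower. Let it follow uniformly chosen outgoing edges until it reaches agent $1$. For $i\neq1$, let $\dout_i\psi_i$ be the expected total number of visits to $i$, and put $\psi_1=0$. Then
\begin{equation}\label{eq.psi}
\dout_i\psi_i=1+\sum_{j\in N_i}\psi_j,\qquad \frac1n\le\psi_i\le n^{n+2}.
\end{equation}
The upper bound holds because, from any position, a walk stops within $n$ steps with probability at least $n^{-n}$.

Put $\phi_i=\xi_i/\kappa$ and $U=\max_{i\ne1}|\phi_i|/\psi_i$. Then $\phi_i'=\Phi_i^\xi/\kappa-\eta\phi_i$, and \eqref{eq.psi} gives
\[
|\Xi_i|/\kappa\le U\psi_i-(U-1)/\dout_i+\din_i\eta|\phi_i| .
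\]
At a maximizing agent with $U>1$, the terms in $\eta$ cancel, leaving $|\phi_i|'\le-(U-1)/(\din_i\dout_i)$. Since $U\le n/\kappa$, \eqref{eq.kappa} and Lemma~\ref{lem.past}(b) yield $U\le1$. For $\sigma\le\sigma_n$, it follows that
\[
|\Xi_i|\le\kappa\psi_i(1+n\kappa)\le2n^{n+2}e^{-n^2}\le1 .
\]
The saturation in \eqref{eq.Phi} is then inactive, and
\begin{equation}\label{eq.lin}
\phi_i'=\frac{\sum_{j\in N_i}\phi_j+r_i(\lambda_i)-\dout_i\phi_i}{\din_i\dout_i},\quad i\ne1 .
\end{equation}

\emph{Step 4: the price.} Let $\phi^\circ(\lambda)$ be the equilibrium of \eqref{eq.lin} when all prices equal $\lambda$, with $\phi_1^\circ=0$. It exists uniquely because the walks above are absorbed, and it is Lipschitz in $\lambda$. Summing the equilibrium equations gives
\begin{equation}\label{eq.sum}
\sum_{j\in N_1}\phi_j^\circ(\lambda)+r_1(\lambda)=r(\lambda).
\end{equation}
Define
\[
E_1=\max_{i\ne1}\frac{|\lambda_i-\lambda_1|}{q_i},\qquad E_2=\max_{i\ne1}\frac{|\phi_i-\phi_i^\circ(\lambda_1)|}{\psi_i}.
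\]
For $\sigma\le\sigma_n$, relations \eqref{eq.max}, \eqref{eq.psi} and \eqref{eq.lin} imply
\[
E_1'\le-E_1/Q+|\lambda_1'|,\qquad E_2'\le-kE_2+KE_1+K|\lambda_1'| .
\]
Adding a large multiple of $E_1$ to $E_2$ gives a bounded function $E\ge E_1+E_2$ such that $E'\le-k_1E+K_1|\lambda_1'|$, with $k_1,K_1>0$.

When $\kappa\le l_0/n$, the point $\lambda_1+\kappa r(\lambda_1)$ lies between $\lambda_1$ and $\Lambda$, and hence in $[-1,1]$. Since $\sat$ is $1$-Lipschitz, \eqref{eq.Phi1} and \eqref{eq.sum} give
\[
|\lambda_1'-\chi\kappa r(\lambda_1)|\le K\kappa E .
\]
Consider the bounded function $V=\dist(\lambda_1,\Lambda)+E/(2K_1)$. It satisfies
\[
V'\le-\tfrac12\chi\kappa|r(\lambda_1)|-\Big(\frac{k_1}{2K_1}-2K\kappa\Big)E .
\]
By \eqref{eq.open} and $\kappa\to0$, there is $\sigma_0\le\sigma_n$ such that
\[
V'\le-k\kappa\big(|r(\lambda_1)|+E\big)\qquad\text{for }\sigma\le\sigma_0 .
\]
By compactness, $|r(\lambda_1)|+E$ is bounded away from zero on each set $\{V\ge v\}$ with $v>0$. Lemma~\ref{lem.past}(a) therefore gives $V=0$ on $(-\infty,\sigma_0]$. On this interval $\lambda_1'=0$, all prices equal one $\lambda^*\in\Lambda$, and $\phi=\phi^\circ(\lambda^*)$.

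On $[\sigma_0,\sigma_n]$, the variables $(\lambda,\phi)$ obey a Lipschitz system with inputs $\chi$ and $\kappa$. The point just found is an equilibrium for all values of these inputs, so they stay there. After $\sigma_n$, \eqref{eq.closed} freezes $\lambda_1$, and $\lambda_i'=\bar\lambda_i-\lambda_i$ keeps every price at $\lambda^*$.
\end{proof}

These lemmas combine into our main result.

\begin{theorem}\label{thm.main}
Let $\omega$ be a modulus with $I:=\int_0^1ds/\omega(s)<\infty$. After multiplication of its right-hand side by a network-independent constant, the algorithm \eqref{eq.w}--\eqref{eq.x} is $\omega$-regular. Under Assumption~\ref{ass}, it then has the following properties on every strongly connected digraph.

(i) Every solution from every admissible initial state satisfies $x_i(t)\in X_i$ for all $t\ge0$, and
\[
\bm x(t)=\bm x^*\qquad\text{for all }t\ge44K_0I,
\]
where $K_0$ depends only on $l_0$.

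(ii) If the network starts at rest, then
\[
\bm x(t)=\bm x^*+\alpha(t)\big(\bm x(0)-\bm x^*\big)
\]
for a nonincreasing scalar function $\alpha$ that goes from $1$ to $0$. If also $\sum_ix_i(0)=C$, then the equality constraint always holds and the total cost never increases.
\end{theorem}
\begin{proof}
We first work with the normalized modulus and the unscaled algorithm.

Consider a pulse that starts from rest at $t=0$. All $R_i$ equal one function $R$. While $A\le1/4$, we have $R=1$ and $\bm x$ does not move. Then $\dot R=-(4A-1)\omega(R)$. Since $4A-1\ge1$ on $[1,2]$ and $\Omega(1)=1/2$, the function $R$ vanishes by $t=3/2$. By Lemma~\ref{lem.price}, $p_i(\lambda_i)=x_i^*$ on $(0,2]$. While $R>0$, the ratio $\zeta_i=(x_i-x_i^*)/R$ therefore satisfies
\[
\dot\zeta_i=(4A-1)_+\,g(R)\,(\zeta_i-\sat\zeta_i),\qquad|\zeta_i(0)|\le1 .
\]
So $\zeta_i$ is constant, and $\bm x$ reaches $\bm x^*$ along a straight line when $R$ reaches zero.

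For the rest of the period, $R=0$ until $A$ falls to $1/4$, and $A\le1/4$ afterwards. In both cases $\dot{\bm x}=0$. When all $a_i$ vanish, \eqref{eq.y} and \eqref{eq.x} reduce to $\dot y_i=-2\sig(y_i)$ and $\dot R_i=\omega(1-R_i)$. These equations restore rest within time $1/2$. Each later pulse thus starts from rest and leaves $\bm x^*$ unchanged. This proves (ii), the claim on the cost following from convexity.

Now take any admissible initial state. At some time $t_1\le13$, agent $1$ begins a silence of length $7$ that ends with a new pulse. By Lemma~\ref{lem.flush}, all $w_i$ vanish at $t_1+6$. By Lemma~\ref{lem.sync}, they equal $w_1$ from then on. The network is therefore at rest when the pulse begins at $t_1+7$, and $\bm x(t)=\bm x^*$ for $t\ge22$.

Finally, the normalized modulus is $2I\omega$. By Lemma~\ref{lem.reg}, dividing the right-hand side by $2K_0I$ makes it $\omega$-regular. The time $22$ becomes $44K_0I$.
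\end{proof}

\begin{remark}
To meet a specified deadline $T_c$, take $\omega(s)=4\sqrt s$ on $[0,1]$ and multiply the right-hand side of \eqref{eq.w}--\eqref{eq.x} by $22/T_c$. No other parameter is tuned. With $f_i(x)=x^2/2$ and $X_i=[0,1]$, Theorem~\ref{thm.main} gives exact average consensus on the values $C_i$.
\end{remark}

The algorithm has no singularity at the deadline, so it can also run with sampled data and without Zeno behavior.

\begin{corollary}\label{cor.robust}
Fix the network, its data and $\varepsilon>0$, and let $T_c$ be the time in Theorem~\ref{thm.main}(i). There is $\delta>0$ such that additive disturbances of size at most $\delta$ leave $|\bm x(t)-\bm x^*|\le\varepsilon$ for all $t\ge T_c$ and all admissible initial states. The same holds for sufficiently small measurement errors, delays and sampling periods, even if sampling is asynchronous.
\end{corollary}
\begin{proof}
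Otherwise, there are disturbance bounds $\delta_k\to0$ and times $t_k\ge T_c$ at which the error exceeds $\varepsilon$. By \eqref{eq.dist}, the disturbed states stay within $O(\delta_k)$ of the compact admissible set. Shift the trajectories on $[t_k-T_c,t_k]$ to $[0,T_c]$. By the Arzel\`a--Ascoli theorem, a subsequence converges to an undisturbed admissible solution with $\bm x(T_c)\ne\bm x^*$, a contradiction. The other errors act as small additive disturbances, because the field is bounded and uniformly continuous.
\end{proof}

\begin{remark}\label{rem.limits}
Exact settling uses continuous communication, a distinguished agent and each agent's own out-degree. The auxiliary states keep pulsing after $\bm x$ has settled. By \eqref{eq.closed}, the price is computed only at amplitudes below $\exp(3-e^{n^2})$. Theorem~\ref{thm.main} is therefore an existence result rather than a practical design. Theorem~\ref{thm.lower} shows that the noise margin of any such algorithm must shrink as the network grows, but it does not require a decay this fast.
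\end{remark}

\section{Optimality of the settling time}\label{sec4}

We now allow an arbitrary modulus. The lower bound needs only a coarse requirement on the \emph{mean error} $\frac1n\sum_i|x_i-x_i^*|$. It also covers measurement errors, meaning that each $F_i$ is evaluated at states that are wrong by at most $\delta$. Put $\omega_0=\omega$, and $\omega_\delta(s)=\min\{\omega(s),g(\delta)s\}$ for $0<\delta\le1$. Each $\omega_\delta$ is a modulus. The argument is a nonlinear analogue of the propagation bound of Lieb and Robinson \cite{lieb}.

\begin{theorem}\label{thm.lower}
Consider an $\omega$-regular algorithm on the undirected path with $n=4D$ agents, where $D\ge3$. It may have any state dimension, depend continuously on time, and be designed for this graph. Each agent may choose its initial state from its own data. Suppose that the mean error at time $T$ is at most $1/32$, for all data satisfying Assumption~\ref{ass} and all measurement errors of size at most $\delta\in[0,1]$. Then
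\begin{equation}\label{eq.lower}
T\ge\frac12\int_{2^{-D}}^{1/4}\frac{ds}{\omega_\delta(s)} .
\end{equation}
\end{theorem}
\begin{proof}
Number the agents along the path, and take $X_j=[0,1]$ and $C_j=1/2$. In the first instance, every cost is $x^2/2-x$, so $x_j^*=1/2$. In the second, the last $2D$ agents have cost $x^2/2$ instead, so $x_j^*=1$ for $j\le2D$.

Let $s$ be a noise-free run on the first instance. In a run $\tilde s$ on the second, let the noise move each reading of $\tilde s_j$ toward $s_j$ by the distance $\min\{\delta,|\tilde s_j-s_j|\}$. Such a run exists by Peano's theorem. For an agent with the same data in both instances, a discrepancy $e$ in its true arguments then changes its derivative by at most $\omega((e-\delta)_+)\le\omega_\delta(e)$.

At time $T$, the errors of all agents in the two runs sum to at most $D/4$. Hence some $i\le D$ has $|\tilde x_i(T)-x_i(T)|\ge1/4$. For $0\le k\le D$, set
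\[
e_k=\min\Big\{1,\max_{|j-i|\le k}|\tilde s_j-s_j|\Big\},\qquad U=\max_k2^{-k}e_k .
\]
The agents involved have the same data and initial states in both runs. Thus $e_k(t)\le\int_0^t\omega_\delta(e_{k+1})$ for $k<D$. Concavity gives $2^{-k}\omega_\delta(2^{k+1}U)\le2\omega_\delta(U)$, and so
\[
U(t)\le Y(t):=2^{-D}+2\int_0^t\omega_\delta(U) .
\]
Now $\dot Y\le2\omega_\delta(Y)$, $Y(0)=2^{-D}$ and $Y(T)\ge1/4$. Separating variables proves \eqref{eq.lower}.
\end{proof}

\begin{corollary}\label{cor.law}
For every modulus $\omega$, the answer to Problem~\ref{problem} satisfies
\[
\frac18\int_0^1\frac{ds}{\omega(s)}\le T^*(\omega)\le44K_0\int_0^1\frac{ds}{\omega(s)} .
\]
In particular, a topology-independent settling time exists if and only if the integral converges.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm.main}. For the lower bound, let $D\to\infty$ in \eqref{eq.lower} with $\delta=0$. Since $1/\omega$ is nonincreasing, $\Omega(1/4)\ge\Omega(1)/4$.
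\end{proof}

The noise-free bound \eqref{eq.lower} is also sharp when the integral diverges.

\begin{theorem}\label{thm.diam}
Let $\omega$ be any modulus, $\varepsilon>0$, and $\mathcal G$ a strongly connected digraph of diameter $\Delta$. There is a time-invariant $\omega$-regular algorithm, designed and initialized for $\mathcal G$, whose mean error under Assumption~\ref{ass} is at most $\varepsilon$ for all
\[
t\ge KI_\Delta,\qquad I_\Delta:=\int_{2^{-\Delta}}^1\frac{ds}{\omega(s)} .
\]
The constant $K$ and the state dimension depend only on $\varepsilon$ and $l_0$.
\end{theorem}
\begin{proof}
Fix $\gamma\in(0,1)$, and let $J=\lceil1/\gamma\rceil$ and $\mu_k=-1+(2k-1)/J$ for $1\le k\le J$. Take shortest-path trees into and out of agent $1$. Let $n_i$ be the size of the subtree of $i$ in the inward tree. Agent $i$ has variables $z_i=(v_{i1},\dots,v_{iJ},\lambda_i)$, with the following targets $T_i$:
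\begin{align*}
v_{ik}&:\ \ \frac1{n_i}\Big(r_i(\mu_k)+\sum_{j\text{ inward child of }i}n_jv_{jk}\Big),\\
\lambda_1&:\ \ \frac1J\sum_k\sat(v_{1k}/\gamma),\\
\lambda_i&:\ \ \text{the price of the outward parent of }i\ne1 .
\end{align*}
Put $z_i=\sat(y_i/a_i)$, and let $y_i^\lambda$ be the last entry of $y_i$. From $a_i(0)=2^{-\Delta}$, $y_i(0)=0$ and $x_i(0)\in X_i$, run
\begin{align*}
\dot a_i&=(1-a_i)\omega(a_i),\\
\dot y_i&=\omega(a_i)\big[(1-a_i)z_i+4(T_i-z_i)\big],\\
\dot x_i&=\omega(1)\big(p_i(y_i^\lambda)-x_i\big).
\end{align*}
With $a_i$ and $x_i$ clipped to $[0,1]$ on the right-hand side, this system is $K\omega$-regular by Lemma~\ref{lem.mod}.

All $a_i$ equal one function $a$. In the time $\sigma=\int_0^tg(a)$, we have $z'=4(T-z)$. The variables form layers $0,\dots,2\Delta+1$, and each target depends only on earlier layers. So there is a unique equilibrium $z^\circ$. Weight the errors in layer $\ell$ by $2^{-\ell}$, and the price errors additionally by $\gamma$. The target map is then a $\frac12$-contraction, which gives
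\[
|z-z^\circ|\le(4/\gamma)\,4^{\Delta}e^{-2\sigma}.
\]
The amplitude reaches $1/2$ at a time $t_1\le2I_\Delta$, and $\sigma(t_1)\ge(\Delta-1)\ln2$. Since $g(a)\ge\omega(1)$, we get, for $t\ge t_1$,
\[
|z-z^\circ|\le\frac{16}\gamma e^{-2\omega(1)(t-t_1)},\qquad1-a\le e^{-\omega(1)(t-t_1)/2}.
\]
Let $\lambda^\circ$ be the common price in $z^\circ$. It follows that $|x_i-p_i(\lambda^\circ)|\le\gamma$ after a further time $K/\omega(1)\le2KI_\Delta$.

It remains to estimate $\lambda^\circ$. It is the grid average of the monotone function $\sat(r/(n\gamma))$. It thus differs by at most $2\gamma$ from the average of this function over $[-1,1]$. Let $[\lambda_-,\lambda_+]$ be the part of $[-1,1]$ on which $|r|\le n\gamma$. The function equals $1$ to the left of this interval and $-1$ to its right, so its average lies in $[\lambda_-,\lambda_+]$. By monotonicity of the $p_i$,
\[
\frac1n\sum_i|p_i(\lambda^\circ)-x_i^*|=\frac{|r(\lambda^\circ)|}n\le\gamma+\frac{2\gamma}{l_0}.
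\]
Choose $\gamma\le\varepsilon l_0/4$, and slow the system by a constant factor to make it $\omega$-regular.
\end{proof}

\begin{remark}
As the dyadic intervals approach zero, the integral of $1/\omega$ over each is between half and all of the preceding one. Hence the bounds in Theorems~\ref{thm.lower} and~\ref{thm.diam} agree up to a constant factor on paths. The optimal worst-case time to mean error $1/32$ is therefore $\Theta(\Delta)$ for Lipschitz laws, $\Theta(\log\Delta)$ for $\omega(s)=s\ln(e/s)$, and $\Theta(1)$ for $\omega(s)=s^\theta$ with $0<\theta<1$. In the last case, \eqref{eq.lower} shows that a fixed deadline tolerates measurement errors of size at most $O(\Delta^{-1/(1-\theta)})$ on paths.
\end{remark}

\begin{remark}
A common way to keep the equality constraint is to write $\dot x_i$ as a sum of antisymmetric edge flows. If these flows are bounded independently of $n$, no uniform settling time is possible. Starting from $x_j(0)=1/2$, the second instance in Theorem~\ref{thm.lower} must move $n/4$ units across one edge. Algorithm \eqref{eq.x} avoids this bottleneck, because it conserves the sum through simultaneous motion.
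\end{remark}

\section{An illustrative example}\label{sec5}
This example is evaluated from the formulas above and is not a simulation. For $\omega(s)=4\sqrt s$, we have $\rho(a)=a^{1/4}$, and a pulse begins as $A(t)=t^4$. The computing time is then $\sigma=-4/t+\text{const}$, which displays the infinite past.

Take the three generators of \cite{zhou}, with marginal costs $0.192x_1+1.22$, $0.144x_2+3.41$ and $0.21x_3+2.53$. Each initially supplies $140$\,MW, and we add the limits $[0,420]$\,MW. Measuring power in units of $420$\,MW and marginal cost in units of $100$ gives Assumption~\ref{ass} with $l_0=0.6$. The optimal price is $\lambda^*\approx0.2732$.

Let a pulse start from rest on any strongly connected topology. By Lemma~\ref{lem.price}, the stored price of every agent is $\lambda^*t^4$ for $0\le t\le2^{-1/4}$. The generators begin to move at $t=2^{-1/2}$. By $t=3/2$ they have reached the optimum, approximately $(135.93,166.03,118.04)$\,MW, with a total of $420$\,MW throughout. Adding any number of generators that satisfy Assumption~\ref{ass} changes $\lambda^*$ and $\bm x^*$, but none of these times.

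\section{Conclusion}\label{sec6}
A topology-independent settling time requires neither Zeno sampling nor divergent gains. One bounded, continuous, time-invariant algorithm achieves it on all strongly connected digraphs and from all admissible initial states. The best such time is of order $\int_0^1ds/\omega(s)$. The same integral, cut off at $2^{-\Delta}$, gives the time to a fixed accuracy at diameter $\Delta$. It remains open whether the distinguished agent can be removed, and whether an algorithm without knowledge of the network can have a noise margin that is polynomial in $1/n$.

\begin{thebibliography}{99}
\bibitem{survey} T. Yang \emph{et al.}, ``A survey of distributed optimization,'' \emph{Annual Reviews in Control}, vol. 47, pp. 278--305, 2019.

\bibitem{lin} P. Lin, W. Ren, and J. A. Farrell, ``Distributed continuous-time optimization: nonuniform gradient gains, finite-time convergence, and convex constraint set,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 5, pp. 2239--2253, 2017.

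\bibitem{chenli} G. Chen and Z. Li, ``A fixed-time convergent algorithm for distributed convex optimization in multi-agent systems,'' \emph{Automatica}, vol. 95, pp. 539--543, 2018.

\bibitem{ning} B. Ning, Q. Han, and Z. Zuo, ``Distributed optimization for multiagent systems: an edge-based fixed-time consensus approach,'' \emph{IEEE Trans. Cybern.}, vol. 49, no. 1, pp. 122--132, 2019.

\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol. 38, no. 3, pp. 751--766, 2000.

\bibitem{polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 8, pp. 2106--2110, 2012.

\bibitem{song} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, pp. 243--251, 2017.

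\bibitem{wang} Y. Wang, Y. Song, D. J. Hill, and M. Krstic, ``Prescribed-time consensus and containment control of networked multiagent systems,'' \emph{IEEE Trans. Cybern.}, vol. 49, no. 4, pp. 1138--1147, 2019.

\bibitem{zgs} ``Prescribed-time constrained distributed optimization over weight-unbalanced directed graphs: an enhanced zero-gradient-sum approach,'' arXiv:2612.46398.

\bibitem{aldana} R. Aldana-L\'opez, R. Seeber, H. Haimovich, and D. G\'omez-Guti\'errez, ``On inherent limitations in robustness and performance for a class of prescribed-time algorithms,'' \emph{Automatica}, vol. 158, 2023.

\bibitem{zhou} J. Zhou, Y. Lv, C. Wen, and G. Wen, ``Solving specified-time distributed optimization problem via sampled-data-based algorithm,'' arXiv:2106.11684, 2021.

\bibitem{zhao} Y. Zhao, Y. Liu, G. Wen, W. Ren, and G. Chen, ``Designing distributed specified-time consensus protocols for linear multiagent systems over directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 7, pp. 2945--2952, 2019.

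\bibitem{cortes} J. Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol. 42, no. 11, pp. 1993--2000, 2006.

\bibitem{abdelaal} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.

\bibitem{kuang} J. Kuang, ``Sufficient conditions for exact convergence time in prescribed-time control,'' arXiv:2610.30147, 2026.

\bibitem{wu} W. Wu, S. Zhu, C. Chen, and X. Guan, ``Distributed constraint-coupled resource allocation: anytime feasibility and violation robustness,'' arXiv:2508.02164, 2025.

\bibitem{doost} M. Doostmohammadian and S. Pequito, ``Distributed allocation and resource scheduling algorithms resilient to link failure,'' arXiv:2510.18273, 2025.

\bibitem{drivas} T. D. Drivas and A. A. Mailybaev, ``\,`Life after death' in ordinary differential equations with a non-Lipschitz singularity,'' \emph{Nonlinearity}, vol. 34, 2021.

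\bibitem{arora} A. Arora and M. Gouda, ``Distributed reset,'' \emph{IEEE Trans. Comput.}, vol. 43, no. 9, pp. 1026--1038, 1994.

\bibitem{lieb} E. H. Lieb and D. W. Robinson, ``The finite group velocity of quantum spin systems,'' \emph{Commun. Math. Phys.}, vol. 28, pp. 251--257, 1972.
\end{thebibliography}
\end{document}
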